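# The lightest touch: Exact regulation thresholds for two classes of linear networks steered by competing firms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Firms that advertise on a social network form a feedback loop with their customers. Fabiani and Simonetto asked for the lightest regulation that makes this loop converge, and gave sufficient conditions. We give necessary and sufficient ones for two classes of markets. Our regulator knows the Schur stable network and the firms' quadratic weights. It does not know their targets, their further convex costs or their state-independent convex constraints, and it wants a unique, globally attracting equilibrium.

The first class has myopic firms with arbitrary diagonal weights, which target followers individually on an arbitrary nonnegative, possibly directed, network. Here one linear matrix inequality is exact. When it fails, a time-invariant linear-quadratic market on the same network has a continuum of equilibria. The second class has scalar weights and an arbitrary common influencer matrix. Here the exact condition is that a disagreement index times a network gain be less than one. This holds for myopic or discounted open-loop play on undirected networks, and for undiscounted open-loop play on every stable plant. We then derive optimal regulations for these classes, and show that optimizing firm-specific rates is NP-hard in the first.

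## I. Introduction

In a digital marketplace, the decisions of the providers and the state of the users drive each other. Fabiani and Simonetto [1] modelled this as a linear time-invariant (LTI) system whose input is the equilibrium of a generalized Nash game. A regulator multiplies the firms' investments by gains. The *light-touch* principle asks that these gains stay as close to the identity as convergence permits.

A sufficient condition cannot settle this problem, because its failure does not show that a tax is needed. This paper supplies the converse. For two classes of markets we determine which gains guarantee convergence whatever the firms' private data. For every other gain in these classes we construct a market, on the same network, that defeats it.

### A. Motivating example: one shared constraint

Let $x^+=\frac34x+\omega(y_1+y_2)$, where $y_i$ is the investment of firm $i$ relative to a baseline and $\omega$ is the fraction left after tax. Firm $i$ minimizes $q_i(x^+)^2+y_i^2$, with $q_1=1$ and $q_2=7$. If the firms have only private convex budgets, our results show that the market converges for every $\omega$.

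Now impose $|y_i|\le1$ and the shared constraint $y_1+2y_2\ge0$, and take $\omega=\frac12$. The stage game is strongly monotone. Yet $x=t$, $(y_1,y_2)=(t,-t/2)$ is an equilibrium of the loop for every $t\in[0,1]$. For $\omega<\frac12$, no shared convex constraint can prevent convergence to a unique equilibrium. We want to find the number $\frac12$ for general networks and any number of firms.

### B. Related work and summary of contribution

The certificate in [1] is a small-gain condition. Sufficient dissipativity conditions have since been obtained for receding-horizon games [2], [3], and [4] enforces stability by filtering the equilibrium action. Gentil and Bhaya [5] study myopic competition on Friedkin–Johnsen networks. Their players are unconstrained and have identical state weights, so the loop is linear, and they give a sharp first-order test for large penalties. Turnpike theorems for far-sighted players under diagonal concavity go back to [6], and constrained infinite-horizon equilibria are characterized in [7]. For a fully specified loop, global stability is undecidable in the neighbouring setting of linear MPC [8].

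Our question is one of absolute stability. In that theory, stability of all linear instances need not imply stability of the nonlinear ones, even for second-order plants [9]. A multiplier test is known to be exact if the plant may be replicated arbitrarily often [10]. Our converses keep the given plant and use time-invariant games.

The sufficiency proofs below are circle-criterion arguments with Rosen's weights [11]. Our first converse borrows from the theory of positive systems, namely lossless diagonal certificates [12], [13] and the square-root substitution of [14]. Aizerman-type theorems for positive feedback loops appear in [15]. The market loop is in general neither positive nor order preserving, and its nonlinearities obey no componentwise bounds. Positivity appears only after the firms' responses are recentred.

To our knowledge, no exact light-touch threshold was previously available. The contributions are as follows.

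- For myopic firms with diagonal weights and individual targeting on any nonnegative network, we characterize robust convergence, and its rate, by one linear matrix inequality (LMI) (Theorem III.1).
- For scalar weights and any common influencer matrix, we give the exact threshold in closed form. It covers undirected networks at every discount factor, and all stable plants without discounting (Theorem III.3).
- For scalar input weights, we show that a uniform rate is optimal among all matrix gains when intervention is measured by its maximum over firms. On undirected networks in the second class, designing a common matrix gain is exactly a convex problem. In the first class, designing firm-specific rates is NP-hard (§IV).
- On directed Friedkin–Johnsen networks with $n$ individually targeted followers, the worst-case admissible rate for a single myopic firm has order $n^{-1/4}$. No positive rate is therefore independent of network size (§V).

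The Appendix contains the proofs.

### Notation

We write $\operatorname{spr}(M)$ for the spectral radius, $\operatorname{sym}(M)=(M+M^\top)/2$, and $\|v\|_M^2=v^\top Mv$ for $M\succcurlyeq0$. Unmarked norms are Euclidean or spectral. The relations $\ge$ and $>$ are entrywise.

## II. Problem description and preliminaries

### A. Mathematical formulation

Firms $i\in\mathcal I=\{1,\dots,N\}$ choose $y_i\in\mathbb R^{m_i}$ and the regulator chooses $K_i\in\mathbb R^{m_i\times m_i}$. The state $x\in\mathbb R^n$ obeys

$$x_{k+1}=Ax_k+\sum_{i\in\mathcal I}E_iy_{i,k},\qquad E_i:=B_iK_i.\tag{1}$$

A partition $\mathcal G$ of $\mathcal I$ records which firms may share constraints or costs. Group $g\in\mathcal G$ must keep $y_g=\operatorname{col}((y_i)_{i\in g})$ in a set $\mathcal Y_g$. Singleton groups describe private budgets, while a single group allows arbitrary shared constraints. At time $k$, firm $i\in g$ pays

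$$\tfrac12\|x_{k+1}-\bar x_i\|_{Q_i}^2+\tfrac12\|y_{i,k}\|_{R_i}^2+f_i(y_{g,k}).$$

Future costs are discounted by $\delta\in[0,1]$.

**Standing Assumption II.1.** The *public data* are $\mathcal G$, $\delta$, $A$ with $\operatorname{spr}(A)<1$, $B_i$, $Q_i\succ0$ and $R_i\succ0$. The *private data* are

- targets $\bar x_i\in\mathbb R^n$,
- nonempty compact convex sets $\mathcal Y_g$, and
- $\mathcal C^1$ functions $f_i$ such that each map $y_g\mapsto\operatorname{col}((\nabla_{y_i}f_i(y_g))_{i\in g})$ is monotone. □

A choice of private data is called a *market*. Any convex $\mathcal C^1$ costs $f_i(y_i)$ are admissible. Define

$$p_{i,k}=\sum_{t\ge0}(\delta A^\top)^tQ_i(x_{k+1+t}-\bar x_i),\qquad F_{i,k}=E_i^\top p_{i,k}+R_iy_{i,k}+\nabla_{y_i}f_i(y_{g,k}).$$

**Definition II.2 (Trajectory).** A *trajectory* is a solution of (1) such that, for all $k\ge0$ and $g\in\mathcal G$, we have $y_{g,k}\in\mathcal Y_g$ and

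$$\sum_{i\in g}\langle F_{i,k},v_i-y_{i,k}\rangle\ge0\quad\text{for all }v\in\mathcal Y_g.\tag{2}$$

A *co-evolutionary equilibrium* is a constant trajectory. □

For $\delta=0$ this is the loop of [1], in which myopic firms play a variational generalized Nash equilibrium at each step. For $0<\delta<1$ it is an open-loop variational equilibrium of the discounted game. For $\delta=1$ it implies that no firm gains from a feasible deviation at finitely many times.

**Definition II.3 (Safe gains).** $K=(K_i)_{i\in\mathcal I}$ is *safe* if every market has a co-evolutionary equilibrium whose state $x^*$ satisfies $x_k\to x^*$ along every trajectory. □

Unlike [1], we do not let constraints depend on the state. An unknown state-dependent constraint could dictate any feedback law, and then no gain with some $E_i\ne0$ would be safe.

### B. Technical preliminaries

The strength of firm $i$ is measured by

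$$S_i:=E_iR_i^{-1}E_i^\top\succcurlyeq0.$$

A tilde denotes the difference between two trajectories of the same market.

**Lemma II.4.** The following hold in every market.

(i) There is a trajectory from each $x_0$, and there is a co-evolutionary equilibrium.

(ii) Any two trajectories satisfy, for all $g$ and $k$,

$$\sum_{i\in g}\big(\|\tilde y_{i,k}\|_{R_i}^2+\langle E_i\tilde y_{i,k},\tilde p_{i,k}\rangle\big)\le0.\tag{3}$$

Consequently, for all $\pi\in\mathbb R^n$ and all numbers $\lambda_g>0$,

$$\langle\pi,\tilde x_{k+1}-A\tilde x_k\rangle\le\sum_g\sum_{i\in g}\frac{\|\pi-\lambda_g\tilde p_{i,k}\|_{S_i}^2}{4\lambda_g}.\tag{4}$$

□

Our counterexamples will be *elementary* markets. These have $\bar x_i=0$, costs $f_i=\frac{c_g}2\|y_i\|_{R_i}^2$ with $c_g\ge0$, and polytopes $\mathcal Y_g\ni0$. The origin is an equilibrium of every such market. If nonnegative investments are required, one can translate $y$, $x$ and the targets, and add linear terms to the $f_i$.

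For $\rho\in(0,1]$, call $(z,w)$ a *$\rho$-witness* if $z\ne0$ and

$$z-\rho^{-1}Az=\sum_iE_iw_i,\qquad\sum_{i\in g}\big(\|w_i\|_{R_i}^2+\langle E_iw_i,Q_iz\rangle\big)\le0\quad\text{for all }g.\tag{5}$$

**Lemma II.5.** Let $\delta=0$ and let $(z,w)$ be a $\rho$-witness. Then some elementary market has a trajectory with $x_k=\rho^kz$. In it, each firm is confined to a segment and each group shares one linear inequality. If $\rho=1$, every $tz$ with $t\in[0,1]$ is an equilibrium state. □

## III. Exact closed-loop analysis of the networked system

### A. Nonnegative networks with heterogeneous weights

For $P\succ0$ and $\lambda=(\lambda_g)>0$, define

$$D(P,\lambda)=\sum_g\sum_{i\in g}\frac1{4\lambda_g}(P-\lambda_gQ_i)S_i(P-\lambda_gQ_i).$$

This matrix measures how far the firms' weights are from a common weight $P$.

Opinion networks have $A\ge0$. A diagonal $Q_i$ lets each firm value each follower differently. The matrix $S_i$ is diagonal when, for example, $K_i$ and $R_i$ are diagonal and each input of firm $i$ acts on one follower. Different firms may reach different followers, and private costs and constraints may couple the inputs arbitrarily.

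**Theorem III.1.** Let $\delta=0$ and $A\ge0$, and let all $Q_i$ and $S_i$ be diagonal. For $\operatorname{spr}(A)<\rho\le1$, the following are equivalent.

(i) Every market has an equilibrium state $x^*$ with $\|x_k-x^*\|=o(\rho^k)$ along every trajectory.

(ii) There is no $\rho$-witness.

(iii) There are a diagonal $P\succ0$ and $\lambda>0$ such that

$$P-\rho^{-1}\operatorname{sym}(PA)\succ D(P,\lambda).\tag{6}$$

(iv) There are a diagonal $X\succ0$ and $\rho'<\rho$ such that any two trajectories of any market satisfy $\|\tilde x_{k+1}\|_X\le\rho'\|\tilde x_k\|_X$.

In particular, $K$ is safe if and only if (6) is feasible with $\rho=1$. Otherwise some elementary market has a segment of equilibria. □

By a Schur complement, (6) is an LMI in $(P,\lambda)$. It requires the dissipation of the network to exceed the disagreement of the firms.

The theorem has a Kalman-type consequence. If any convex market on this network oscillates or behaves chaotically, then a linear-quadratic one already has several equilibria. Conversely, uniqueness in all elementary markets forces contraction in all markets.

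The same test is exact when firms use influencers whose audiences the regulator does not know.

**Corollary III.2.** Let $\delta=0$, $A\ge0$, $Q_i$ diagonal, $R_i=r_iI$ and $K_i=\omega_iI$. These gains are safe for all matrices $B_i$ with $\|B_i\|\le\beta_i$, with any number of columns, if and only if (6) is feasible with $\rho=1$ and $S_i=(\omega_i^2\beta_i^2/r_i)I$. Otherwise safety fails for some nonnegative $B_i$ with two columns each. □

### B. Arbitrary influencers and far-sighted firms

Now let $Q_i=q_iI$ and $S_i=s_iBB^\top$, with $B$ arbitrary. This covers $B_i=B$, $K_i=\omega_iI$ and $R_i=r_iI$, with $s_i=\omega_i^2/r_i$. Weights $Q_i=q_iQ$ reduce to this case in the coordinates $Q^{1/2}x$. Define the *disagreement index*

$$\nu=\sum_g\nu_g,\qquad\nu_g=\frac12\Bigg(\sqrt{\sum_{i\in g}s_i\sum_{i\in g}s_iq_i^2}-\sum_{i\in g}s_iq_i\Bigg).\tag{7}$$

By Cauchy–Schwarz, $\nu_g\ge0$. It vanishes exactly when the firms in $g$ with $s_i>0$ have equal $q_i$.

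**Theorem III.3.** Let $Q_i=q_iI$ and $S_i=s_iBB^\top$ for all $i$. Consider either of the following cases.

(a) $A=A^\top$, $\delta\in[0,1]$, and $\gamma:=\max_\pm\|B^\top(I\pm A)^{-1}(I\pm\delta A)^{-1}B\|$, with the two signs equal.

(b) $A$ is any Schur stable matrix, $\delta=1$, and $\gamma:=\max_{|\zeta|=1}\|(\zeta I-A)^{-1}B\|^2$.

Then $K$ is safe if and only if

$$\nu\gamma<1.\tag{8}$$

If (8) holds, every market has exactly one trajectory from each $x_0$, and it converges exponentially. Otherwise some elementary market has a trajectory $x_k=\operatorname{Re}(\zeta^kz)$, with $|\zeta|=1$, that does not tend to its zero equilibrium. In case (a) one can take $\zeta=\pm1$. □

The proof explains the index. A shared constraint can make the firms' combined input equal to $+\nu BB^\top$ times their common costate. A group of minimizers then acts on the network as a single maximizer would.

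### C. Discussion of the conditions

The analysis in [1] assumes a strongly monotone stage game. Under a mild condition on $A$, our myopic counterexamples keep that property.

**Proposition III.4.** Let $\delta=0$ and let $K$ be unsafe. Assume the setting of Theorem III.1 with all $A_{jj}>0$, or that of Theorem III.3(a) with $A$ nonsingular. Then safety fails in an elementary market whose stage pseudo-gradient is strongly monotone once each group's costs are multiplied by a suitable positive constant. □

Such a rescaling leaves (2) unchanged, and it is unnecessary when there is one group.

**Remark III.5 (Slow firms).** The safety test in Theorem III.1 does not need the firms to be faster than the network. Add arbitrary adjustment costs $\frac12\|y_{i,k}-y_{i,k-1}\|_{\Gamma_i}^2$ with $\Gamma_i\succcurlyeq0$, which leave the equilibria unchanged. Put $V_k=\frac12\sum_g\sum_{i\in g}\lambda_g\|\tilde y_{i,k}\|_{\Gamma_i}^2$. Then (4) holds with $V_{k-1}-V_k$ added on the right, and the proof of (iv) gives

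$$\|\tilde x_{k+1}\|_X^2+V_k\le\rho'^2\|\tilde x_k\|_X^2+V_{k-1}.$$

Summing over $k$ shows that $\tilde x_k\to0$. □

**Remark III.6 (Some structure is needed).** Take $A=0$, $\delta=0$, singleton groups, $K_i=1$, $R_i=r_i$, and $B_i=e_i$, the $i$-th unit vector of $\mathbb R^N$. Let $M$ have rows $r_ie_i^\top+e_i^\top Q_i$. By (3) and Lemma II.5, $K$ is safe exactly when no $w\ne0$ has $w_i(Mw)_i\le0$ for all $i$. This says that $M$ is a P-matrix. If the $Q_i$ need not be diagonal, every $M$ with positive diagonal arises. Deciding safety for general data is therefore coNP-hard [16]. □

## IV. On the optimal controller design

### A. Scalar regulation

The restriction to $K_i=\omega I$ is made in [1] for tractability. It loses nothing when intervention is measured by its maximum over firms.

**Proposition IV.1.** Let $R_i=r_iI$, with the other public data arbitrary. If $K$ is safe and $t:=\max_i\|K_i-I\|<1$, then the gains $K_i=(1-t)I$ are safe. □

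Write $D_1$ and $\nu_1$ for the values of $D$ and $\nu$ at $K_i=I$.

**Corollary IV.2.** Suppose the hypotheses of Theorem III.1 or of Theorem III.3 hold at $K_i=I$. For $\omega\ge0$, the gains $K_i=\omega I$ are safe exactly when $\omega<\omega^\star$, where, respectively,

$$\omega^\star=\sup\big\{\omega:\operatorname{sym}(P(I-A))\succ\omega^2D_1(P,\lambda)\text{ for some diagonal }P\succ0,\ \lambda>0\big\}$$

or $\omega^\star=(\nu_1\gamma)^{-1/2}$. In both cases $\omega^\star\in(0,\infty]$. If also $R_i=r_iI$, then, over all matrix gains,

$$\inf\big\{\max_i\|K_i-I\|:K\text{ is safe}\big\}=\max\{0,1-\omega^\star\}.$$

□

### B. Influencer-specific and firm-specific regulation

In [1, §IV] the objective is $\|[K_1-I\ \cdots\ K_N-I]\|$, and the existence of a convex formulation is left open. With safety as the constraint, the answer depends on what the regulator may discriminate between.

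First let it distinguish influencers but treat firms alike, so that $K_i=K_0$. Take $A=A^\top$, $B_i=B\in\mathbb R^{n\times m}$, $Q_i=q_iI$ and $R_i=r_iI$. Theorem III.3, applied to $BK_0$, shows that $K_0$ is safe exactly when

$$\nu_1K_0^\top G_\pm K_0\prec I_m,\qquad G_\pm:=B^\top(I\pm A)^{-1}(I\pm\delta A)^{-1}B.\tag{9}$$

These two constraints are convex in $K_0$, and their size depends on neither $n$ nor $N$. The objective becomes $\sqrt N\|K_0-I\|$, and the side constraints $K_0\ge0$ and $\|K_0\|\le C$ of [1] are convex. The design is thus a semidefinite program with no conservatism.

Distinguishing firms is harder. For $K_i=\omega_iI$, the squared objective is $\sum_i(1-\omega_i)^2$.

**Proposition IV.3.** In the setting of Theorem III.1, it is NP-hard to decide, given $c$, whether some safe gains $K_i=\omega_iI$ with $\omega_i\in[0,1]$ satisfy $\sum_i(1-\omega_i)^2\le c$. This holds even for $A=\frac12I$ and singleton groups. □

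## V. Case study: Advertising on social networks

### A. Undirected networks

The influencer market simulated in [1, §V] has a symmetric $A$, a common $B$, $Q_i=q_iI$ and $R_i=r_iI$. We omit its state constraints.

If the firms have only private budgets, then $\nu=0$. No regulation is needed, whatever the number of firms, their strength or their discount factor. If they may share constraints, such as caps on influencers' incomes, the exact threshold over all such constraints is

$$\omega^\star=\Bigg[\frac\gamma2\Bigg(\sqrt{\sum_i\frac1{r_i}\sum_i\frac{q_i^2}{r_i}}-\sum_i\frac{q_i}{r_i}\Bigg)\Bigg]^{-1/2}.$$

In the example of §I-A we have $\nu_1=1$. Hence $\omega^\star=\frac12$ for myopic firms and $\omega^\star=\frac14$ for $\delta=1$.

The gap to the small-gain certificate is unbounded. Take $n=N=1$, $\delta=0$, $A=a\in(\frac12,1)$ and $B=Q=R=1$. The certificate of [1] uses only the Lipschitz constant $\omega a/(1+\omega^2)$ of the firm's response, so it requires $\omega^2<(1-a)/(2a-1)$. As $a\to1$ it shuts the market down, although every $\omega$ is safe.

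### B. Directed networks

Theorem III.1 identifies the markets that regulate themselves at every strength.

**Proposition V.1.** Let $\delta=0$ and $A\ge0$, and let all $Q_i$ and $B_iR_i^{-1}B_i^\top$ be diagonal and positive definite. The gains $K_i=\omega I$ are safe for every $\omega\ge0$ if and only if there are $Q\succ0$ and numbers $q_g>0$ such that $Q_i=q_gQ$ for all $i\in g$ and $\operatorname{sym}(Q(I-A))\succcurlyeq0$. □

For undirected networks, [1] derives conditions that do not depend on network size. On directed networks the admissible rate itself must depend on it.

**Proposition V.2.** Let $N=1$, $\delta=0$ and $B=Q=R=I_n$. Let $A\ge0$ have all row sums equal to a fixed $\alpha\in(0,1)$. Then $(\omega^\star)^2\ge2(1-\alpha)/\sqrt n$. For the star $A=\alpha\mathbf 1e_1^\top$, the rate $\omega$ is safe exactly when

$$\alpha^2(n-1)\,\omega^4<4(1-\alpha)(1+\omega^2)(1-\alpha+\omega^2).$$

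Hence the infimum of $\omega^\star$ over these networks is $\Theta(n^{-1/4})$. □

## VI. Conclusion

For two classes of markets, the regulation needed to guarantee a globally attracting co-evolutionary equilibrium can be computed exactly. In both, it is set by a balance between the dissipation of the network and the disagreement of the firms, and the worst case is linear-quadratic.

We have not obtained an exact test for known overlapping audiences combined with follower-dependent weights. Known state constraints also remain open, as does the weaker requirement that each trajectory converge to one of several equilibria.

## Appendix

*Proof of Lemma II.4:* (i) Let $\mathcal Y=\prod_g\mathcal Y_g$ and fix $x_0$. Since $A$ is Schur stable, the states are bounded uniformly over input sequences in $\mathcal Y$, and the series defining $p_{i,k}$ converge uniformly. The map $(y_k)_k\mapsto(\operatorname{proj}_{\mathcal Y}(y_k-F_k))_k$ is therefore continuous in the product topology on the compact convex set of such sequences. By the Schauder–Tychonoff theorem it has a fixed point, which satisfies (2). For an equilibrium, apply Brouwer's theorem to the same map on constant sequences, with $x=(I-A)^{-1}\sum_iE_iy_i$.

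(ii) Test (2) for each trajectory against the other, add, and use monotonicity. This gives (3). By (1) and (3),

$$\langle\pi,\tilde x_{k+1}-A\tilde x_k\rangle\le\sum_g\sum_{i\in g}\Big(\langle E_i\tilde y_{i,k},\pi-\lambda_g\tilde p_{i,k}\rangle-\lambda_g\|\tilde y_{i,k}\|_{R_i}^2\Big).$$

Maximizing each term over $\tilde y_{i,k}$ gives (4). ■

*Proof of Lemma II.5:* By (5), we can choose $c_g\ge0$ so that the numbers

$$d_i=(1+c_g)\|w_i\|_{R_i}^2+\langle E_iw_i,Q_iz\rangle$$

sum to zero over each group. Set

$$\mathcal Y_g=\Big\{\operatorname{col}((t_iw_i)_{i\in g}):t_i\in[0,1],\ \sum_{i\in g}d_it_i\ge0\Big\}.$$

Let $t\in[0,1]$. If $x_k=tz/\rho$ and $y_k=tw$, then $y_k$ is feasible and $x_{k+1}=tz$. The left side of (2) equals

$$t\sum_{i\in g}d_i(t_i-t)=t\sum_{i\in g}d_it_i\ge0.$$

Taking $t=\rho^{k+1}$ gives the trajectory. For $\rho=1$, constant $t$ gives the equilibria. ■

*Proof of Theorem III.1:* Lemma II.4(i) gives (iv)⇒(i). Lemma II.5 gives (i)⇒(ii), because the zero trajectory of an elementary market forces $x^*=0$. For the other two implications, put

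$$Z(P,\lambda)=P-\rho^{-1}\operatorname{sym}(PA)-D(P,\lambda).$$

For diagonal $P\succ0$, the matrix $D$ is diagonal, so the off-diagonal entries of $Z$ are nonpositive.

*(iii)⇒(iv).* Inequality (6) persists with some $\rho'\in(0,\rho)$ in place of $\rho$. Write $H=P-D$ and $M=PA\ge0$. The matrix $H-\operatorname{sym}(M)/\rho'$ is positive definite with nonpositive off-diagonal entries, so its inverse is nonnegative [17, Ch. 6]. Applying the inverse to $\mathbf 1$ gives $v>0$ such that

$$H_{jj}>a_j+b_j,\qquad a_j:=\frac{(Mv)_j}{2\rho'v_j},\qquad b_j:=\frac{(M^\top v)_j}{2\rho'v_j}.$$

Let $z=\tilde x_{k+1}$ and $\xi=\tilde x_k$. Here $\tilde p_{i,k}=Q_iz$, so (4) with $\pi=Pz$ gives $z^\top Hz\le z^\top M\xi$. By the arithmetic–geometric mean inequality,

$$z^\top M\xi\le\sum_{j,l}\frac{M_{jl}}{2\rho'}\Big(\frac{v_l}{v_j}z_j^2+\rho'^2\frac{v_j}{v_l}\xi_l^2\Big)=\sum_ja_jz_j^2+\rho'^2\sum_lb_l\xi_l^2.$$

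Thus (iv) holds with $X=H-\operatorname{diag}(a)\succ\operatorname{diag}(b)\succcurlyeq0$.

*(ii)⇒(iii).* Suppose (iii) fails. We construct a witness in four steps.

*Step 1: one vector violates all certificates.* For each $(P,\lambda)$, some unit vector $z$ has $z^\top Zz\le0$. Replacing $z$ by its entrywise absolute value does not increase this form. Write $z=\sqrt\xi$ entrywise, with $\xi$ in the unit simplex.

The function $\sqrt\xi^{\,\top}Z(P,\lambda)\sqrt\xi$ is continuous. It is convex in $\xi$, because each $\sqrt{\xi_j\xi_l}$ with $j\ne l$ is concave and has a nonpositive coefficient. It is concave in $(P,\lambda)$, because the diagonal entries of $D$ are sums of quadratic-over-linear functions. The simplex is compact, so Sion's minimax theorem [18] exchanges the minimum over $\xi$ with the supremum over $(P,\lambda)$. We obtain a unit vector $z\ge0$ with

$$z^\top Z(P,\lambda)z\le0\quad\text{for all diagonal }P\succ0\text{ and all }\lambda>0.\tag{10}$$

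*Step 2: an entrywise inequality.* Define

$$T_g=\sum_{i\in g}S_i,\qquad U_g=\sum_{i\in g}Q_iS_iQ_i,\qquad\Sigma=\sum_iS_iQ_i,\qquad L=2(I-\rho^{-1}A)+\Sigma.$$

The first three are diagonal and nonnegative. Expanding (10) gives

$$\langle Pz,Lz\rangle\le\frac12\sum_g\big(\lambda_g^{-1}\|Pz\|_{T_g}^2+\lambda_g\|z\|_{U_g}^2\big).$$

Taking the infimum over $\lambda$ yields

$$\langle\eta,Lz\rangle\le\sum_g\|z\|_{U_g}\|\eta\|_{T_g}\tag{11}$$

for $\eta=Pz$. By continuity, (11) holds for all $\eta\ge0$ that vanish wherever $z$ does. It then holds for all $\eta\ge0$, because $(Lz)_j\le0$ when $z_j=0$ and the right side is nondecreasing in each $\eta_j\ge0$.

Consider the compact convex set

$$\mathcal C=\Big\{\sum_g\|z\|_{U_g}T_g^{1/2}u_g:u_g\ge0,\ \|u_g\|\le1\Big\}.$$

The support function of the closed convex set $\mathcal C-\mathbb R^n_{\ge0}$ equals the right side of (11) for $\eta\ge0$, and is $+\infty$ otherwise. Hence $Lz$ belongs to this set. That is, $Lz\le\sum_g\|z\|_{U_g}T_g^{1/2}u_g$ for some such vectors $u_g$.

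*Step 3: from inequality to equality.* Put $h_g=U_gz/\|z\|_{U_g}\ge0$, with $h_g=0$ if the denominator vanishes. Then $h_g^\top z=\|z\|_{U_g}$, and $|h_g^\top z'|\le\|z'\|_{U_g}$ for all $z'$. With $\Delta=\sum_gT_g^{1/2}u_gh_g^\top\ge0$, Step 2 reads $Lz\le\Delta z$.

We can write $L=(2I+\Sigma)(I-\Theta)$ with $0\le\Theta\le A/\rho$. Since $\operatorname{spr}(A)<\rho$, it follows that $L^{-1}\ge0$. Therefore $z\le L^{-1}\Delta z$, and $\mu:=\operatorname{spr}(L^{-1}\Delta)\ge1$. By the Perron–Frobenius theorem there is $\hat z\ne0$ with

$$L\hat z=\mu^{-1}\Delta\hat z=\sum_gT_g^{1/2}v_g,\qquad v_g:=\mu^{-1}(h_g^\top\hat z)u_g.$$

Let $\eta_g=(T_g^{1/2})^\dagger v_g$, where $\dagger$ denotes the pseudoinverse. Then

$$L\hat z=\sum_gT_g\eta_g,\qquad\|\eta_g\|_{T_g}\le\|v_g\|\le\|\hat z\|_{U_g}.$$

*Step 4: the witness.* For $i\in g$, set $w_i=\frac12R_i^{-1}E_i^\top(\eta_g-Q_i\hat z)$. Then

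$$\sum_iE_iw_i=\tfrac12(L-\Sigma)\hat z=\hat z-\rho^{-1}A\hat z,$$

and, for every group,

$$\sum_{i\in g}\big(\|w_i\|_{R_i}^2+\langle E_iw_i,Q_i\hat z\rangle\big)=\tfrac14\big(\|\eta_g\|_{T_g}^2-\|\hat z\|_{U_g}^2\big)\le0.$$

Thus $(\hat z,w)$ is a $\rho$-witness. The last claims of the theorem follow by taking $\rho=1$ and applying Lemma II.5. ■

*Proof of Corollary III.2:* Every admissible $B_i$ has $S_i\preccurlyeq(\omega_i^2\beta_i^2/r_i)I$. Inequality (4) remains true with these upper bounds, so the proof of (iii)⇒(iv) applies unchanged.

If (6) is infeasible, Theorem III.1 gives a 1-witness for $B_i=\beta_iI$. Split $w_i=w_i^+-w_i^-$ into its positive and negative parts. Let the new $B_i$ have the orthogonal columns $\beta_iw_i^\pm/\|w_i^\pm\|$, with a zero column if a part vanishes. Replace $w_i$ by $(\|w_i^+\|,-\|w_i^-\|)$. Neither $E_iw_i$ nor $\|w_i\|$ changes, so Lemma II.5 applies. ■

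*Proof of Theorem III.3:* Put

$$\lambda_g=\Big(\sum_{i\in g}s_i\Big/\sum_{i\in g}s_iq_i^2\Big)^{1/2},\qquad\kappa_i=\frac{1-\lambda_gq_i}{2\lambda_g}\quad(i\in g),$$

with $\lambda_g=1$ if all $s_i$ in $g$ vanish. Direct expansion gives

$$\lambda_g\sum_{i\in g}s_i\kappa_i^2=\sum_{i\in g}s_i\kappa_i=\nu_g,\qquad\sum_{i\in g}s_i\kappa_i(\kappa_i+q_i)=0.\tag{12}$$

For $\theta\ge0$ and $|\zeta|=1$, define the Hermitian matrix

$$\Pi_\theta(\zeta)=I+\delta AA^\top-\tfrac{1+\delta}2(\bar\zeta A+\zeta A^\top)-\theta\nu BB^\top.$$

In case (a) it is affine in $\operatorname{Re}\zeta$, so positivity need only be tested at $\zeta=\pm1$. At these two points in case (a), and at every $\zeta$ in case (b),

$$\Pi_\theta(\zeta)=(I-\bar\zeta A)(I-\delta\zeta A^\top)-\theta\nu BB^\top,\tag{13}$$

and $\Pi_0(\zeta)\succ0$. The maximum of $\|B^\top\Pi_0(\zeta)^{-1}B\|$ over the same points is $\gamma$. Hence $\Pi_\theta\succ0$ on the unit circle exactly when $\theta\nu\gamma<1$. When $\theta\nu\gamma=1$, it is positive semidefinite, and singular at a point where (13) holds.

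*Convergence.* Assume (8), so that $\Pi_1\succcurlyeq\varepsilon I$ for some $\varepsilon>0$. For two trajectories, let $\pi_k=\sum_{t\ge0}(\delta A^\top)^t\tilde x_{k+1+t}$. This sequence is bounded, and

$$\tilde p_{i,k}=q_i\pi_k,\qquad\tilde x_{k+1}=\pi_k-\delta A^\top\pi_{k+1}.$$

By (4) and (12),

$$\langle\pi_k,\tilde x_{k+1}-A\tilde x_k\rangle\le\nu\|B^\top\pi_k\|^2.\tag{14}$$

Write $C=I+\delta AA^\top-\nu BB^\top$ and $a_k=\pi_k^\top A\pi_{k-1}$. For $k\ge1$, (14) reads $\pi_k^\top C\pi_k\le a_k+\delta a_{k+1}$. Summing over $l\le k\le l'$, with $l\ge1$, gives

$$\varepsilon\sum_{k=l}^{l'}\|\pi_k\|^2\le\sum_{k=l}^{l'}\pi_k^\top C\pi_k-(1+\delta)\sum_{k=l+1}^{l'}a_k\le a_l+\delta a_{l'+1}.$$

The first inequality follows from Parseval's identity, since the middle expression is the Toeplitz form with symbol $\Pi_1$ evaluated on the truncated sequence.

The right side is bounded, so $(\pi_k)$ is square summable. Let $l'\to\infty$ and put $t_l=\sum_{k\ge l}\|\pi_k\|^2$. We get $\varepsilon t_{l+1}\le a_l\le\frac12\|A\|(t_{l-1}-t_{l+1})$, and therefore

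$$t_{l+1}\le\frac{\|A\|}{\|A\|+2\varepsilon}\,t_{l-1}.$$

Thus $\pi_k$ and $\tilde x_k$ decay exponentially, and so does $\tilde y_k$ by (3). Taking one trajectory to be an equilibrium proves safety.

*Uniqueness of the trajectory.* Suppose also that $\tilde x_0=0$. Multiply (14) by $\delta^k$, with $\delta^0=1$, and sum by parts. With $\hat\pi_k=\delta^{k/2}\pi_k$, this gives

$$\sum_{k\ge0}\Big(\|\hat\pi_k-\sqrt\delta A^\top\hat\pi_{k+1}\|^2-\nu\|B^\top\hat\pi_k\|^2\Big)\le0.$$

Extend the sequence to $k<0$ by $\hat\pi_k=\sqrt\delta A^\top\hat\pi_{k+1}$. It remains square summable, and the inequality holds for the sum over $\mathbb Z$. That sum has symbol $C-\sqrt\delta(\bar\zeta A+\zeta A^\top)$. Since $2\sqrt\delta\le1+\delta$, this symbol is a convex combination of $\Pi_1(\zeta)$ and $\Pi_1(-\zeta)$, so it is positive definite. Hence $\pi_0=0$. By (3), $\tilde y_0=0$, and so $\tilde x_1=0$. Induction on time gives uniqueness.

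*Necessity.* Assume $\nu\gamma\ge1$ and put $\theta=1/(\nu\gamma)\in(0,1]$. Choose $\zeta$ at which (13) holds and $\Pi_\theta(\zeta)$ is singular. Choose $v$ in its kernel with $\|v\|\le1$ and $\operatorname{Re}v\ne0$. With $W_i=\kappa_iR_i^{-1}E_i^\top$, define an elementary market by

$$1+c_g=1/\theta,\qquad\mathcal Y_g=\{\operatorname{col}((W_i\pi)_{i\in g}):\|\pi\|_\infty\le1\}.$$

Set

$$\pi_k=\operatorname{Re}(\zeta^kv),\qquad x_k=\pi_{k-1}-\delta A^\top\pi_k,\qquad y_{i,k}=\theta W_i\pi_k.$$

These inputs are feasible. By (13) and (12),

$$x_{k+1}-Ax_k=\theta\nu BB^\top\pi_k=\sum_iE_iy_{i,k}.$$

The series for $p_{i,k}$ telescopes to $q_i\pi_k$, so $F_{i,k}=(q_i+\kappa_i)E_i^\top\pi_k$. The last identity in (12) gives $\sum_{i\in g}W_i^\top F_{i,k}=0$. Thus (2) holds with equality, and we have a trajectory.

If $x_k$ tended to zero, so would $\pi_k=p_{i,k}/q_i$. But $\pi_k$ returns arbitrarily close to $\operatorname{Re}v\ne0$ infinitely often. Since the origin is an equilibrium, $K$ is unsafe. ■

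*Proof of Proposition III.4:* Suppose an elementary market has $1+c_g\ge1/\theta$ for all $g$, and that $P\succ\theta D(P,\lambda)$. For any $w$, put $z=\sum_iE_iw_i$. Completing squares as in Lemma II.4 gives

$$\sum_g\lambda_g\sum_{i\in g}\big((1+c_g)\|w_i\|_{R_i}^2+\langle E_iw_i,Q_iz\rangle\big)\ge z^\top(P-\theta D)z.$$

The left side is the quadratic form of the weighted stage pseudo-gradient. It is positive if $z\ne0$, and it is plainly positive if $z=0$ and $w\ne0$. It remains to find such $\theta$, $P$ and $\lambda$.

In the first setting, let $\theta$ be the supremum of those $\theta'$ for which (6), with $\rho=1$ and $\theta'D$ in place of $D$, is feasible. It is feasible at $\theta'=0$, because zero gains are safe, and infeasible at $\theta'=1$. The inequality is strict, so $\theta\in(0,1]$ and it is infeasible at $\theta$. Theorem III.1, applied with $R_i/\theta$, gives a failing market with $1+c_g\ge1/\theta$. Take $(P,\lambda)$ feasible at $\theta'=(1-\min_jA_{jj})\theta$. The diagonal entries of (6) then give $P\succ\theta D$.

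In the second setting, use the market, $\theta$ and $\lambda$ from the preceding proof, and $P=I$. Then $H:=P-\theta D=I-\theta\nu BB^\top$ satisfies $H\pm A\succcurlyeq0$. If $Hv=0$, these two inequalities force $Av=0$. Hence $H\succ0$. ■

*Proof of Proposition IV.1:* Put $\omega=1-t$, so that $K_i^\top K_i\succcurlyeq\omega^2I$. Take any market under the gains $\omega I$ and substitute $y_i=K_iy_i'/\omega$. The dynamics become (1) with gains $K$. The input cost becomes $\frac{r_i}2\|y_i'\|^2$ plus the convex term

$$\tfrac{r_i}2\big(\|K_iy_i'\|^2/\omega^2-\|y_i'\|^2\big),$$

which we absorb into $f_i$. An invertible block-diagonal substitution preserves compactness, convexity, monotonicity and (2). So every market under $\omega I$ has the same state trajectories as some market under $K$. ■

*Proof of Corollary IV.2:* Both $D$ and $\nu$ scale with $\omega^2$, both criteria are strict, and $\omega=0$ is safe. This gives the first claim. The second follows from Proposition IV.1. ■

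*Proof of Proposition IV.3:* We reduce from vertex cover [19]. Take a graph on $N$ vertices with cover number $\tau$. Create a firm for each vertex, and two followers $(e,i)$ and $(e,j)$ for each edge $e=\{i,j\}$. Let $B_i$ be the diagonal 0–1 matrix selecting both followers of every edge at $i$. Let $Q_i$ be diagonal, with entry 2 at the followers $(e,i)$ and 1 elsewhere. Set $R_i=I/(26N^2)$ and $A=\frac12I$.

Set $\omega_i=0$ on a minimum cover and $\omega_i=1$ elsewhere. Each follower is then reached by at most one active firm. Give $P$ that firm's weight at that follower, or 1 if there is none, and take $\lambda=\mathbf 1$. Then $D=0$ and (6) holds with $\rho=1$. So cost $\tau$ is attainable.

Conversely, suppose $\omega_i,\omega_j\ge1/(2N)$ for some edge $e=\{i,j\}$. On the coordinates $((e,i),(e,j))$, take

$$z=(1,1),\qquad\omega_iw_i=(-1,\tfrac32),\qquad\omega_jw_j=(\tfrac32,-1),$$

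with all other entries and inputs zero. For both firms, the input cost in (5) is at most $\frac12$ and the inner product is $-\frac12$. This is a 1-witness.

For safe gains, the firms with $\omega_i<1/(2N)$ therefore form a cover. The cost is then at least $\tau(1-\frac1{2N})^2>\tau-1$. So for integer $c$, cost at most $c$ is attainable exactly when $\tau\le c$. ■

*Proof of Proposition V.1:* We use Theorem III.1(ii) with $\rho=1$. Under the stated conditions, divide the inequalities in (5) by $q_g$ and add them. This gives

$$\sum_g\sum_{i\in g}q_g^{-1}\|w_i\|_{R_i}^2+z^\top Q(I-A)z\le0.$$

Hence $w=0$ and $z=0$, so there is no witness.

For the converse, each $B_i$ is onto. Any fixed vector $u_i$ therefore equals $E_iw_i$ with $\|w_i\|_{R_i}^2=O(\omega^{-2})$. A witness thus exists for large $\omega$ if we find $z\ne0$ and vectors $u_i$ with $\sum_iu_i=(I-A)z$, such that $\sum_{i\in g}\langle u_i,Q_iz\rangle<0$ in every group that has a nonzero $u_i$.

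If $Q_i\ne Q_j$ within a group, choose $d$ with $\langle d,(Q_i-Q_j)\mathbf 1\rangle<0$. If $i$ and $j$ lie in different groups and $Q_i,Q_j$ are not proportional, choose $d$ with $\langle d,Q_i\mathbf 1\rangle<0<\langle d,Q_j\mathbf 1\rangle$. In both cases take $z=\mathbf 1$, $u_i=(I-A)\mathbf 1+td$ and $u_j=-td$, with $t$ large. Finally, if $Q_i=q_gQ$ throughout but $z^\top Q(I-A)z<0$ for some $z$, let a single firm supply $(I-A)z$. ■

*Proof of Proposition V.2:* Put $s=\omega^2>0$. Eliminating $w$ from (5) shows that $\omega$ is safe exactly when

$$(I-A)^\top(I-A)+s\operatorname{sym}(I-A)\succ0.\tag{15}$$

This is equivalent to $s\|L^{-1}\|<1$, where $L=(2+s)I-2A$. The matrix $L^{-1}$ is nonnegative with row sums $1/(2+s-2\alpha)$. Hence $\|L^{-1}\|<\sqrt n/(2-2\alpha)$, which gives the lower bound.

For the star, the matrix in (15) acts as $(1+s)I$ on vectors orthogonal to $e_1$ and $\mathbf 1$. On their span, use the orthonormal basis $e_1$, $(\mathbf 1-e_1)/\sqrt{n-1}$, and put $\ell=\alpha\sqrt{n-1}$. The matrix is then

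$$\begin{bmatrix}(1-\alpha)(1-\alpha+s)+\ell^2&-\ell(1+s/2)\\-\ell(1+s/2)&1+s\end{bmatrix}.$$

Its determinant is $(1-\alpha)(1-\alpha+s)(1+s)-\ell^2s^2/4$. This gives the stated condition, and $(\omega^\star)^2\sim2(1-\alpha)/(\alpha\sqrt n)$ as $n\to\infty$. ■
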